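\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Pois}{Pois}
\DeclareMathOperator{\tr}{tr}

\title{A Universal Tradeoff for Closeness Testing With Unequal Sized Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $m_1$ draws from an unknown distribution $p$, how many draws from $q$ are needed to distinguish $p=q$ from $\|p-q\|_1\ge\eps$? On an alphabet of size $n$, Bhattacharya and Valiant showed that the answer has order $\max\{n/(\sqrt{m_1}\eps^2),\sqrt n/\eps^2\}$. We show that this tradeoff is an instance of a general law. First, the same sample sizes suffice, to constant factors, whenever $q-p$ lies in a known $n$-dimensional linear space, on any domain and with $p$ arbitrary. In particular, mixtures of any $n$ known components are no harder to compare than distributions on $n$ points. Second, let $q-p$ be restricted to any symmetric convex set of type 2, such as an ellipsoid or a Lipschitz class on an arbitrary finite metric space. If $k$ samples suffice when $p$ is known, then $\max\{\eps^2k^2/\sqrt{m_1},k\}$ suffice when it is not, up to logarithmic factors and the type constant. Third, we determine the optimal tradeoff of every such model, with the same precision, by a variational formula over covariance matrices. The formula shows that, in these models, the cost of not knowing $p$ comes from pairs of atoms of mass about $1/m_1$.
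\end{abstract}

\section{Introduction}

A statistician who asks whether new data follow a reference distribution rarely has a formula for that distribution. More often she has a reference sample, which may be much larger than the new one and still far too small to learn from. It is then natural to ask what the reference sample is worth. How large must it be to replace exact knowledge, and what is lost when it is smaller?

For unstructured distributions on $n$ points there is a precise answer. Take the distance $\eps$ to be a small constant. If the reference $p$ is known, $\Theta(\sqrt n)$ samples from $q$ are needed. If $p$ is seen only through $m_1$ samples, with $n^{2/3}\le m_1\le n$, then Bhattacharya and Valiant~\cite{BV} showed that the number $m_2$ of samples from $q$ is governed by $m_1m_2^2\asymp n^2$. The algorithms behind this result count repeated symbols. In many problems, however, no observation is ever repeated. The data may be the outputs of a noisy channel, or draws from a mixture of high-dimensional components, or a structured signal on top of an unknown background. Such a problem can have few parameters even though every partition of the domain that preserves distances has exponentially many cells.

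We study the question for general models of the difference $q-p$, with no assumption on $p$. Informally, we show that the alphabet is the worst case. Every linear model of dimension $n$ can be tested with the sample sizes of an $n$-letter alphabet. Every model defined by a moderate number of symmetric linear or convex quadratic constraints obeys the same law, with the complexity $k$ of testing against a known $p$ in the role of $\sqrt n$. Thus two samples of size about $k^{4/3}$ always suffice, and a reference sample of size about $k^2$ is as good as knowing $p$. Individual models can do better, and we give a formula that determines the tradeoff of each one.

The reason is that, in these models, the hardest alternatives are detected through correlations between \emph{pairs} of observations. A reference sample of size $m_1$ accounts for the pair correlations that $p$ itself produces, up to an error of total mass about $1/m_1$. Our algorithms achieve this accuracy, and our lower bound hides the signal under an error of this size.

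\subsection{Related Work}

Closeness testing on a large alphabet was introduced by Batu et al.~\cite{BFRSW}. With a known reference, the tight bound for the uniform case is due to Paninski~\cite{Pan}. With two equal samples, P.~Valiant~\cite{PV} proved the $n^{2/3}$ lower bound, and Chan et al.~\cite{CDVV} found the optimal dependence on $n$ and $\eps$. Unequal samples were considered by Acharya et al.~\cite{AJOS}. The optimal tradeoff was obtained in~\cite{BV} for $\eps>n^{-1/12}$, and for all $\eps$ by Diakonikolas and Kane~\cite{DK}, who ``flatten'' $p$ by splitting the symbols that occur in the reference sample. Later refinements treat high confidence~\cite{DGKPP} and local rates~\cite{LCS}. Aliakbarpour et al.~\cite{AKR} test whether a distribution is a mixture of two others, with bounds in terms of the alphabet size.

Beyond alphabets, the effect of not knowing $p$ has been worked out class by class. Gerber and Polyanskiy~\cite{GP} contrast the alphabet with smooth bounded densities, bounded discrete distributions and Sobolev Gaussian sequence models, where the one-sample and two-sample problems cost the same. In the other direction, for the distance defined by unions of $n$ intervals, the two costs are $\sqrt n$ and $n^{4/5}$~\cite{DKN1,DKN2}, so a $4/3$-power law is not automatic. For closeness testing in a general $n$-dimensional linear model we know of no earlier bound better than the $O(n/\eps^2)$ given by uniform convergence~\cite{Yat}. Results for whole families of convex constraints are available in the Gaussian sequence model, notably under quadratic convexity~\cite{DLM,Ney,JP}. Our type 2 condition plays a similar role, but in that model the noise is known and the tradeoff studied here does not arise.

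We use several known ideas. Lemma~\ref{lm:lewis} is a form of Lewis's change of density~\cite{Lew}; Lewis weights were recently used in~\cite{BCFM} to approximate the distance between explicitly given mixtures. Using part of the sample to suppress heavy points follows~\cite{BFRSW,DK}, and adding a second statistic to guard against large variance follows~\cite{BV}. Replacing a prior by a Gaussian with the same covariance is the standard use of type 2, as in Kwapie\'n~\cite{Kw}. Our second algorithm uses multiplicative weights~\cite{LW}, in a way suggested by the fact that conditioning reduces pair correlations~\cite{RT}. Our lower bound extends the device of hiding a signal behind shared heavy elements~\cite{BFRSW,PV,BV}.

\subsection{Our results}

Let $\X$ be a finite domain. Let $V\ne\{0\}$ be a linear space of vectors in $\R^\X$ whose coordinates sum to zero, with $\dim V<n$. A \emph{model} is a set $\B=\{v\in V:|v|_\B\le1\}$, where $|\cdot|_\B$ is a seminorm on $V$. It is \emph{linear} if $\B=V$. The tester knows $\B$, and must distinguish with probability at least $2/3$
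\begin{equation}\label{eq:problem}
p=q\qquad\text{versus}\qquad q-p\in\B\ \text{ and }\ \|q-p\|_1\ge\eps .
\end{equation}
We call $\eps\in(0,2]$ the distance. The distribution $p$ is otherwise unrestricted. All implied constants below are absolute.

\begin{theorem}\label{thm:linear}
For every linear model and every $m_1\ge1$, problem \eqref{eq:problem} can be solved with
\[
m_2=O\left(\max\left\{\frac{n}{\sqrt{m_1}\,\eps^2},\ \frac{\sqrt n}{\eps^2}\right\}\right)
\]
samples from $q$ and $m_1+m_2$ samples from $p$. In particular, $O(\max\{n^{2/3}/\eps^{4/3},\sqrt n/\eps^2\})$ samples from each distribution suffice.
\end{theorem}

The alphabet $[n]$ is a linear model, so the lower bounds of~\cite{BV,DK} show that Theorem~\ref{thm:linear} is optimal in the worst case. The size of $\X$ does not appear, and the theorem holds on any measurable space. Indeed, approximating the densities of a basis of $V$ by simple functions gives a finite partition on which every $v\in V$ keeps half of its norm. The theorem therefore covers mixtures of any $n$ known distributions, even when both mixtures share an arbitrary unknown contamination.

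To go beyond linear models, say that $\B$ has \emph{type 2 with constant} $T\ge1$ if
\[
\E\Big|\sum_i\xi_iv_i\Big|_\B^2\le T^2\sum_i|v_i|_\B^2
\]
for every finite family $v_i\in V$, where the $\xi_i$ are independent standard Gaussians. Linear models and ellipsoids have $T=1$. An intersection of $N$ centered ellipsoids or slabs has $T=O(\sqrt{\log 2N})$, by the Gaussian maximal inequality. For example, requiring the density of $q-p$ with respect to a given measure to be Lipschitz, in any metric on $\X$, gives $T=O(\sqrt{\log|\X|})$.

\begin{theorem}\label{thm:law}
There is a constant $c>0$ with the following property. Let $\B$ have type 2 with constant $T$, and let $\eps\le c/\sqrt{\log(4|\X|)}$. Suppose that for every known $p$, problem \eqref{eq:problem} can be solved at distance $\eps$ with $k\ge1$ samples from $q$. Then for every $m_1\ge1$, the problem with $p$ unknown can be solved at distance $2T\eps/c$ with
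\[
m_2=O\left(\max\left\{\frac{\eps^2k^2}{\sqrt{m_1}},\ k\right\}\log^{5/2}(nk)\right)
\]
samples from $q$ and $m_1+m_2$ samples from $p$.
\end{theorem}

With equal sample sizes this gives $\tilde O(\max\{(\eps k)^{4/3},k\})$. Substituting $k=\sqrt n/\eps^2$ recovers the alphabet tradeoff, including its dependence on $\eps$, so the exponents cannot be improved.

Theorem~\ref{thm:law} follows from a formula for each individual model. For a matrix $\Sigma$ on $\X\times\X$ and a positive probability vector $\nu$, write
\[
\|\Sigma\|_\nu^2=\sum_{x,y}\frac{\Sigma(x,y)^2}{\nu(x)\nu(y)},\qquad \|\Sigma\|_1=\sum_{x,y}|\Sigma(x,y)| .
\]
We allow $m_1=\infty$, which stands for a known $p$.

\begin{definition}\label{def:rho}
Put $M=\min\{m_1,m_2^2\}$. The covariance $\Sigma$ of a centered Gaussian vector $g\in V$ is \emph{admissible} for $(m_1,m_2)$ if $\E|g|_\B^2\le1$ and, for some positive probability vector $\nu$,
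\begin{equation}\label{eq:split}
\Sigma=\Sigma'+\Sigma'',\qquad \|\Sigma'\|_\nu\le\frac1{m_2},\qquad \|\Sigma''\|_1\le\frac1{m_2\sqrt M}.
\end{equation}
Let $\rho(m_1,m_2)$ be the supremum of $\sum_x\sqrt{\Sigma(x,x)}$ over admissible $\Sigma$.
\end{definition}

The matrices $\Sigma'$ and $\Sigma''$ need not be positive semidefinite. The first is the part of the signal hidden by sampling noise. The second is the part that an unknown $p$ can hide. Admissibility is preserved when $\Sigma$ is scaled down.

\begin{theorem}\label{thm:formula}
Let $\B$ have type 2 with constant $T$, and write $\rho=\rho(m_1,m_2)$.
\begin{enumerate}
\item[(a)] For every $\eps>T\rho$, problem \eqref{eq:problem} can be solved with $m'=O(m_2\log^{5/2}(nm_2))$ samples from $q$ and $M+m'$ samples from $p$.
\item[(b)] Let $m_2\le m_1\le\infty$ and $\ell=\log(4\min\{m_1,|\X|\})$. No test with $m_1$ samples from $p$ and $m_2$ samples from $q$ solves \eqref{eq:problem} at distance $c\min\{\rho,\ell^{-1/2}\}$, where $c>0$ is an absolute constant.
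\end{enumerate}
\end{theorem}

These results concern sample sizes; our algorithms solve optimization problems over the domain, and we make no claim about running time. The model is assumed to hold exactly. Also, the hard instances in (b) use the freedom to choose $p$. If $p$ is itself confined to a smaller family, the upper bounds remain valid but need not be tight for that family.

\subsection{Outline}

Section~\ref{sec:alg} describes the two algorithms and the ideas behind them. Section~\ref{sec:law} derives Theorem~\ref{thm:law} from Theorem~\ref{thm:formula}, and Section~\ref{sec:ex} evaluates $\rho$ in examples. Appendix~\ref{app:var} contains the moment bounds, Appendices~\ref{app:linear} and~\ref{app:general} analyze the algorithms, and Appendix~\ref{app:lb} proves the lower bound.

\section{Algorithms for $\ell_1$ Testing}\label{sec:alg}

A \emph{kernel} is a symmetric function $K$ on $\X\times\X$. We write $K[a,b]=\sum_{x,y}K(x,y)a(x)b(y)$ and $(Ka)(x)=\sum_yK(x,y)a(y)$. Throughout, $K^2$ is the \emph{entrywise} square of $K$. To \emph{delete} a set from $K$ is to replace the corresponding rows and columns by zero. When $p$ and $q$ are given, $v=q-p$ and $r=q+p$.

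Both algorithms use the following statistic. Let $\hat v$ be the difference of the empirical distributions of $m$ fresh samples from $q$ and $m$ fresh samples from $p$, and let $\hat v'$ be an independent copy. Then
\[
U_m(K)=K[\hat v,\hat v']
\]
is an unbiased estimate of $K[v,v]$. The large reference sample is used only to choose $K$. The aim is to make $K[v,v]$ large for every alternative while keeping $K^2[p,q]$ small.

\subsection{Algorithm for $\ell_1$ Testing: Linear Models}

A positive vector $\omega$ defines the inner product $\langle a,b\rangle_\omega=\sum_xa(x)b(x)/\omega(x)$. If $b_1,\dots,b_d$ is an orthonormal basis of a subspace $W$, the \emph{kernel of $(W,\omega)$} is
\[
K(x,y)=\sum_{j=1}^d\frac{b_j(x)b_j(y)}{\omega(x)\omega(y)}.
\]
It is positive semidefinite, and $K[a,a]$ is the squared norm of the projection of $a$ on $W$. Orthonormality gives
\begin{equation}\label{eq:repro}
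\sum_yK(x,y)^2\omega(y)=K(x,x),\qquad \sum_xK(x,x)\omega(x)=d .
\end{equation}

\begin{lemma}\label{lm:lewis}
Given a subspace $W$ of dimension $d\ge1$, a positive vector $\omega'$ and $\lambda>0$, there is $\omega\ge\omega'$ with $\|\omega-\omega'\|_1\le d/\lambda$ such that the kernel of $(W,\omega)$ satisfies $|K|\le\lambda$.
\end{lemma}

\begin{algorithm}[H]
\caption{Closeness Testing: Linear Models}\label{alg:linear}
Let $V_1=V$ and let $\omega_0$ be the uniform distribution. Put
\[
n_i=n/256^{i-1},\qquad \lambda_i=2^in_i,\qquad \theta_i=256\cdot16^in_i,\qquad s_i=\lceil m_1/2^i\rceil .
\]
\begin{enumerate}
\item For $i=1,2,\dots$, as long as $V_i\ne\{0\}$:
\begin{enumerate}
\item Apply Lemma~\ref{lm:lewis} to $V_i,\omega_{i-1},\lambda_i$, obtaining $\omega_i$ and the kernel $K_i$.
\item Draw fresh samples $X_1,\dots,X_{s_i}$ from $p$. Let $R_i=\{y:\frac1{s_i}\sum_jK_i(X_j,y)^2>\theta_i\}$, and let $K_i^\circ$ be $K_i$ with $R_i$ deleted.
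\item Let $\Pi_i$ be the $\omega_i$-orthogonal projection on $V_i$, and let $D_i$ be multiplication by $\one_{R_i}$. Let $V_{i+1}$ be spanned by the eigenvectors of $\Pi_iD_i\Pi_i$ with eigenvalue greater than $4^{-i}$.
\end{enumerate}
\item Put $K=\sum_i2^iK_i^\circ$ and $H=K+K^2/(5n)$.
\item Let $m=\lceil C_0\eps^{-2}(\sqrt n+n/\sqrt{m_1})\rceil$ for a large constant $C_0$. REJECT if $U_m(H)>\eps^2/64$, and otherwise ACCEPT.
\end{enumerate}
\end{algorithm}

Step 1(b) removes the points that are strongly correlated with the reference sample. They play the part of the heavy symbols of an alphabet. Removing them may destroy the signal, but only in a subspace of much smaller dimension, and the next round works on that subspace. The cutoffs $4^{-i}$ decrease so that errors from early rounds are not amplified in later ones; this avoids any logarithmic loss. The term $K^2/(5n)$ handles alternatives under which $U_m(K)$ has large variance. Such alternatives have $K^2[v,v]$ large, so this term increases the mean correspondingly.

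\begin{proposition}\label{ppn:linear}
Algorithm~\ref{alg:linear} solves \eqref{eq:problem} for $\B=V$. It uses $2m$ samples from $q$ and $m_1+2m+O(\log n)$ samples from $p$.
\end{proposition}

This implies Theorem~\ref{thm:linear}. Lemma~\ref{lm:lewis} and Proposition~\ref{ppn:linear} are proved in Appendix~\ref{app:linear}.

\subsection{Algorithm for $\ell_1$ Testing: General Models}

In a general model the kernel comes from convex duality.

\begin{lemma}\label{lm:dual}
Let $\eps>T\rho(m_1,m_2)$. For every positive probability vector $\nu$ there is a kernel $K_\nu$ with
\begin{equation}\label{eq:kernel}
|K_\nu|\le\sqrt M,\qquad \sum_yK_\nu(x,y)^2\nu(y)\le1\quad\text{for all }x,
\end{equation}
such that $K_\nu[v,v]\ge1/(4m_2)$ for all $v\in\B$ with $\|v\|_1\ge\eps$.
\end{lemma}

We also need a fixed measure that dominates the model. By Auerbach's lemma, $V$ has a basis $u_j$ with $\|u_j\|_1=1$ in which every coefficient of $v$ is at most $\|v\|_1$ in absolute value. Let $\nu_0$ be the average of the vectors $|u_j|$ and the uniform distribution. Since $\dim V<n$,
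\begin{equation}\label{eq:env}
|v(x)|\le n\|v\|_1\nu_0(x)\qquad\text{for all }v\in V,\ x\in\X .
\end{equation}
For $E\subseteq\X\times\X$, write $E(x)=\{y:(x,y)\in E\}$.

\begin{algorithm}[H]
\caption{Closeness Testing: General Models}\label{alg:general}
Put $L=\log(2nm_2)$, $A=64nm_2^2$ and $\nu_1=\nu_0$. Let $C_0$, and then $C_1$, be large constants.
\begin{enumerate}
\item For $t=1,\dots,M$, let $K_t$ be $K_{\nu_t}$ with the set $S_t=\{y:\nu_t(y)>A\nu_0(y)\}$ deleted. Draw $X_t$ from $p$ and define the probability vector
\[
\nu_{t+1}(y)\ \propto\ \nu_t(y)\bigl(1+K_t(X_t,y)^2/M\bigr).
\]
At the end put $K=\frac1M\sum_tK_t$.
\item Let $\eta$ be the largest power of two not exceeding $1/(64m_2)$. Round $K$ toward zero to a multiple of $\eta$, and write the result in signed binary as $\sum_{j=1}^Ja_j\one_{E_j}$. Here $a_j$ runs over the numbers $\pm2^i$ with $\eta\le2^i\le m_2$, and the digits of each entry all carry its sign. Put $\theta=1/(16Jm_2)$ and $m=\lceil C_0\sqrt L/\theta\rceil$.
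\item List $2000m$ fresh samples from $p$ and $4000nm^2$ points generated from $\nu_0$. Form empirical distributions $\hat p,\hat q$ from $\lceil C_1mL\rceil$ fresh samples each. REJECT if, for some listed $x$ and some $j$,
\[
\Bigl|\sqrt{\hat q(E_j(x))}-\sqrt{\hat p(E_j(x))}\Bigr|>\frac1{2\sqrt m}.
\]
\item REJECT if $|a_jU_m(\one_{E_j})|>\theta/2$ for some $j$. Otherwise ACCEPT.
\end{enumerate}
\end{algorithm}

If $p$ were known we would use $K_p$. Step 1 obtains a comparable kernel without learning $p$. A point gains weight whenever its row is large at a reference sample, and \eqref{eq:kernel} keeps the total gain bounded, so no row can be large often. The resulting kernel need not be positive semidefinite, and a few of its rows could dominate the variance. Step 3 deals with this: such a row is by itself a witness that $p\neq q$.

\begin{proposition}\label{ppn:general}
If $\eps>T\rho(m_1,m_2)$, then Algorithm~\ref{alg:general} solves \eqref{eq:problem}. It uses $M$ samples from $p$ in Step 1, and $O(m_2L^{5/2})$ further samples from each distribution.
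\end{proposition}

This is Theorem~\ref{thm:formula}(a). Lemma~\ref{lm:dual} and Proposition~\ref{ppn:general} are proved in Appendix~\ref{app:general}.

\section{From a Known Reference to an Unknown One}\label{sec:law}

A covariance matrix cannot have an entry much larger than its diagonal allows. This converts the $\ell_1$ bound in \eqref{eq:split} into a bound on $\|\cdot\|_\nu$, and the conversion produces the tradeoff.

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Take $c$ from Theorem~\ref{thm:formula}(b) and put $\delta=\eps/c\le1$. A test at distance $\eps$ also works at larger distances. Hence (b) with $m_1=\infty$, together with the assumption on $\eps$, gives $\rho(\infty,k)<\delta$. Let
\[
k'=\bigl\lceil\max\{4k,\ 16\delta^2k^2/\sqrt{m_1}\}\bigr\rceil,\qquad M=\min\{m_1,k'^2\},
\]
so that $k'\sqrt M\ge16\delta^2k^2$. We claim that $\rho(m_1,k')\le\delta$.

If not, then after scaling there is a $\Sigma$, admissible for $(m_1,k')$, such that $s(x)=\sqrt{\Sigma(x,x)}$ has sum $\delta$. Take $\nu,\Sigma',\Sigma''$ from \eqref{eq:split} and put $\bar\nu=(\nu+s/\delta)/2$. Since $|\Sigma(x,y)|\le s(x)s(y)$, we have $|\Sigma|\le|\Sigma'|+G$ entrywise, where $G(x,y)=\min\{|\Sigma''(x,y)|,s(x)s(y)\}$. Moreover,
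\[
G(x,y)^2\le|\Sigma''(x,y)|\,s(x)s(y)\le4\delta^2|\Sigma''(x,y)|\,\bar\nu(x)\bar\nu(y).
\]
Therefore
\[
\|\Sigma\|_{\bar\nu}\le2\|\Sigma'\|_\nu+2\delta\|\Sigma''\|_1^{1/2}\le\frac1{2k}+\frac1{2k}.
\]
So $\Sigma$ is admissible for $(\infty,k)$, contradicting $\rho(\infty,k)<\delta$. This proves the claim. Now apply Theorem~\ref{thm:formula}(a) with parameters $(m_1,k')$ at distance $2T\delta$.
\end{proof}

\section{Examples}\label{sec:ex}

We first show that the second term of Theorem~\ref{thm:linear} is needed in every linear model.

\begin{proposition}\label{ppn:dim}
Every linear model of dimension $d$ has $\rho(m_1,m_2)^2\ge\sqrt d/(2m_2)$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lm:lewis} to $V$ with $\omega'$ uniform and $\lambda=d$, so that $\|\omega\|_1\le2$. With the orthonormal basis $b_j$, put $\Sigma_0=\sum_jb_jb_j^\top$ and $\nu=\omega/\|\omega\|_1$. By \eqref{eq:repro}, $\|\Sigma_0\|_\nu\le2\sqrt d$ and
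\[
\sum_x\sqrt{\Sigma_0(x,x)}=\sum_x\omega(x)\sqrt{K(x,x)}\ge\sum_x\omega(x)K(x,x)/\sqrt d=\sqrt d .
\]
The matrix $\Sigma_0/(2m_2\sqrt d)$ is admissible and gives the bound.
\end{proof}

Thus, for $m_1\ge\max\{d,m_2\}$ and $\eps\le c\ell^{-1/2}$, the number of samples needed from $q$ is $\Theta(\sqrt d/\eps^2)$ in every linear model. For smaller reference samples the dimension does not determine the answer. Consider the linear model of dimension $d=ab$ given by
\[
\X=[a]\times\{-1,1\}^b,\qquad v(i,z)=\langle w_i,z\rangle/|\X|,\qquad w_1,\dots,w_a\in\R^b .
\]

\begin{proposition}\label{ppn:block}
In this model, $\rho(m_1,m_2)^2=\Theta\bigl((\sqrt d+\sqrt{ad/M})/m_2\bigr)$.
\end{proposition}

\begin{proof}
Independent vectors $w_i\sim N(0,tI)$ give $\sum_x\sqrt{\Sigma(x,x)}=\sqrt{tb}$ and $\|\Sigma\|_1\le t\sqrt b/a$. Taking $t=a/(m_2\sqrt{bM})$ and using Proposition~\ref{ppn:dim} proves the lower bound.

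Conversely, let $\Sigma$ be admissible. Let $\Sigma_i$ be its $i$th diagonal block and $S_i$ the covariance of $w_i$. For independent uniform $z,z'$, the variable $z^\top S_iz'$ has second moment $\|S_i\|_F^2$ and fourth moment at most $9\|S_i\|_F^4$. H\"older's inequality gives
\[
a^2\|\Sigma_i\|_1=\E|z^\top S_iz'|\ge\|S_i\|_F/3\ge\tr(S_i)/(3\sqrt b).
\]
Hence
\[
\sum_x\sqrt{\Sigma(x,x)}\le\frac1a\sum_i\sqrt{\tr S_i}\le(3\sqrt b)^{1/2}\sum_i\bigl(\|\Sigma_i'\|_1^{1/2}+\|\Sigma''_i\|_1^{1/2}\bigr).
\]
If block $i$ has $\nu$-mass $\beta_i$, then $\|\Sigma_i'\|_1\le\beta_i\|\Sigma'_i\|_\nu$. By Cauchy--Schwarz,
\[
\Bigl(\sum_i\|\Sigma'_i\|_1^{1/2}\Bigr)^2\le\sum_i\|\Sigma'_i\|_\nu\le\frac{\sqrt a}{m_2},\qquad
\Bigl(\sum_i\|\Sigma''_i\|_1^{1/2}\Bigr)^2\le\frac a{m_2\sqrt M}.\qedhere
\]
\end{proof}

With equal sample sizes and $\eps=1/\log d$, the sample complexity is therefore $\tilde\Theta(\sqrt d+(ad)^{1/3})$. Every exponent between $1/2$ and $2/3$ occurs. When $a=1$, not knowing $p$ costs at most logarithmic factors, although $p$ is arbitrary.

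The case $a=1$ also shows why Theorem~\ref{thm:linear} does not follow by partitioning the domain. For a partition into $N$ cells, some coordinate $z_j$ has mutual information at most $(\log N)/b$ with the cell. By Pinsker's inequality, the unit vector $z_j/|\X|$ has norm at most $\sqrt{2(\log N)/b}$ after the cells are merged. Preserving distances thus takes $2^{\Omega(b)}$ cells.

\appendix

\section{Expectation and Variance Bounds}\label{app:var}

Expanding $r=q+p$ and $v=q-p$ shows that every kernel $G$ satisfies
\begin{equation}\label{eq:polar}
G[r,r]=G[v,v]+4G[p,q].
\end{equation}

\begin{lemma}\label{lm:var}
Let $H$ be a kernel, $\mu=H[v,v]$ and $w=H^2[r,r]$. Then $\E U_m(H)=\mu$ and
\[
\Var U_m(H)\le\frac w{m^2}+\frac2m\sum_xr(x)(Hv)(x)^2 .
\]
If $H$ is positive semidefinite, the last sum is at most $\mu\sqrt w$.
\end{lemma}

\begin{proof}
Write $\hat v=v+a$ and $\hat v'=v+a'$. Then $U_m(H)-\mu=H[a,v]+H[v,a']+H[a,a']$, and the three terms are centered and uncorrelated. For every function $f$,
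\[
\E\Bigl(\sum_xa(x)f(x)\Bigr)^2\le\frac1m\sum_xr(x)f(x)^2 .
\]
Apply this once to each of the first two terms and twice to the third.

If $H(x,y)=\langle\phi(x),\phi(y)\rangle$, put $z=\sum_xv(x)\phi(x)$ and $S=\sum_xr(x)\phi(x)\phi(x)^\top$. The last sum equals $z^\top Sz\le\|z\|_2^2\|S\|_F=\mu\sqrt w$.
\end{proof}

\section{Proof of Proposition~\ref{ppn:linear}}\label{app:linear}

\begin{proof}[Proof of Lemma~\ref{lm:lewis}]
Fix a basis of $W$, and let $u(x)\in\R^d$ list its values at $x$. Put $G_\omega=\sum_xu(x)u(x)^\top/\omega(x)$. The kernel of $(W,\omega)$ has $K(x,x)=u(x)^\top G_\omega^{-1}u(x)/\omega(x)^2$. Minimize
\[
\log\det G_\omega+\lambda\|\omega\|_1\qquad\text{over }\omega\ge\omega'.
\]
Since $G_\omega\succeq G_{\one}/\|\omega\|_1$, the objective tends to infinity with $\|\omega\|_1$, so a minimizer exists. The partial derivative in $\omega(x)$ is $\lambda-K(x,x)$. At the minimizer, therefore, $K(x,x)\le\lambda$, with equality wherever $\omega(x)>\omega'(x)$. By \eqref{eq:repro} these points have total $\omega$-mass at most $d/\lambda$. Positive semidefiniteness extends the bound to all entries of $K$.
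\end{proof}

\subsection{The kernel}

\begin{lemma}\label{lm:rounds}
In every round, $\dim V_i\le n_i$ and $\|\omega_i\|_1\le2$. There are $O(\log n)$ rounds. The kernel $K$ is positive semidefinite and $|K|\le5n$.
\end{lemma}

\begin{proof}
By \eqref{eq:repro} and Markov's inequality, $\omega_i(R_i)\le\lambda_i/\theta_i$. Hence
\[
\tr(\Pi_iD_i\Pi_i)=\sum_{y\in R_i}K_i(y,y)\omega_i(y)\le\lambda_i^2/\theta_i,
\]
and $\dim V_{i+1}\le4^i\lambda_i^2/\theta_i=n_{i+1}$. This bounds the number of rounds. Round $i$ adds at most $n_i/\lambda_i=2^{-i}$ to the mass of $\omega$. Deleting a set preserves positive semidefiniteness, and $|K|\le\sum_i4^in_i\le5n$.
\end{proof}

\begin{lemma}\label{lm:signal}
For every outcome of Step 1 and every $v\in V$, we have $K[v,v]\ge\|v\|_1^2/32$.
\end{lemma}

\begin{proof}
Let $\|\cdot\|_{(i)}$ be the norm defined by $\omega_i$. These norms decrease with $i$, and $D_i$ is an orthogonal projection for each of them. Put
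\[
N_i=K_i^\circ[v,v]^{1/2}=\|\Pi_i(I-D_i)v\|_{(i)} .
\]
Let $Q_i$ be the $\omega_i$-orthogonal projection on the orthogonal complement of $V_{i+1}$ in $V_i$. The definition of $V_{i+1}$ has two consequences. First, $\|Q_iD_i\|^2=\|Q_iD_iQ_i\|\le4^{-i}$ in the operator norm. Second, $Q_i(I-D_i)$ vanishes on $V_{i+1}$, because that space is invariant under $\Pi_iD_i\Pi_i$.

Define $v_1=v$, $v_{i+1}=v_i-Q_iv_i\in V_{i+1}$, and $z_i=v-v_{i+1}$. Then $z_0=0$, and $z_i-z_{i-1}$ lies in the range of $Q_i$. Consequently
\[
z_i=(I-Q_i)z_{i-1}+Q_iz_i=(I-Q_i)z_{i-1}+Q_i(I-D_i)v+Q_iD_iz_i .
\]
Taking norms,
\[
(1-2^{-i})\|z_i\|_{(i)}\le\|z_{i-1}\|_{(i-1)}+N_i .
\]
If $j$ is the last round, then $z_j=v$. Since $\prod_{i\ge1}(1-2^{-i})>1/4$, Cauchy--Schwarz gives
\[
\|v\|_{(j)}\le4\sum_iN_i\le4\Bigl(\sum_i2^iN_i^2\Bigr)^{1/2}=4K[v,v]^{1/2}.
\]
Finally, $\|v\|_1^2\le\|\omega_j\|_1\|v\|_{(j)}^2\le2\|v\|_{(j)}^2$.
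\end{proof}

\begin{lemma}\label{lm:noise}
For all distributions $p,q$, we have $\E K^2[p,q]=O(n+n^2/m_1)$.
\end{lemma}

\begin{proof}
Condition on the rounds before round $i$. Fix $y$ and put $h=\sum_xp(x)K_i(x,y)^2$. The average in Step 1(b) has mean $h$ and variance at most $\lambda_i^2h/s_i$. If $h>2\theta_i$, Chebyshev's inequality gives $\Pr[y\notin R_i]\le4\lambda_i^2/(s_ih)$. In all cases,
\[
h\Pr[y\notin R_i]\le2\theta_i+4\lambda_i^2/s_i .
\]
Averaging over $y\sim q$ gives the same bound for $\E(K_i^\circ)^2[p,q]$, where $K_i^\circ=0$ if round $i$ does not occur. By Cauchy--Schwarz, $K^2\le\sum_i8^i(K_i^\circ)^2$ entrywise. Thus
\[
\E K^2[p,q]\le\sum_{i\ge1}\bigl(512\cdot128^in_i+4\cdot64^in_i^2/m_1\bigr)=O(n+n^2/m_1).\qedhere
\]
\end{proof}

\subsection{The test}

The sample count follows from Lemma~\ref{lm:rounds}. By Lemma~\ref{lm:noise}, with probability at least $0.99$ we have $K^2[p,q]\le\sigma^2$, where $\sigma=O(\sqrt n+n/\sqrt{m_1})$. Fix such a $K$.

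By the Schur product theorem, $K^2$ and $H$ are positive semidefinite. So both terms of $\mu=H[v,v]=K[v,v]+K^2[v,v]/(5n)$ are nonnegative. Since $|H|\le2|K|$, identity \eqref{eq:polar} gives
\[
w=H^2[r,r]\le4K^2[v,v]+16K^2[p,q]\le20n\mu+16\sigma^2 .
\]

If $p=q$, Lemma~\ref{lm:var} shows that $U_m(H)$ has mean zero and variance at most $16\sigma^2/m^2=O(\eps^4/C_0^2)$. The algorithm rejects with probability $O(1/C_0^2)$.

If $v\in V$ and $\|v\|_1\ge\eps$, then $\mu\ge\eps^2/32$ by Lemma~\ref{lm:signal}. Hence
\[
\beta:=\frac{\sqrt w}{m\mu}\le\frac{\sqrt{20n/\mu}+4\sigma/\mu}{m}=O(1/C_0).
\]
Lemma~\ref{lm:var} gives $\Var U_m(H)\le(\beta^2+2\beta)\mu^2$. Thus $U_m(H)>\mu/2\ge\eps^2/64$ except with probability $O(1/C_0)$. Taking $C_0$ large completes the proof. \qed

\section{Proof of Proposition~\ref{ppn:general}}\label{app:general}

\begin{proof}[Proof of Lemma~\ref{lm:dual}]
Put $\gamma=1/(4m_2)$. By scaling, it suffices to treat the compact set of $v\in\B$ with $\|v\|_1=\eps$. If this set is empty, take $K_\nu=0$. Otherwise, suppose that no suitable kernel exists. The kernels satisfying \eqref{eq:kernel} form a compact convex set. By the minimax theorem there is a finite convex combination $\Sigma=\sum_i\alpha_iv_iv_i^\top$, with $v_i\in\B$ and $\|v_i\|_1=\eps$, such that the maximum of $\langle K,\Sigma\rangle=\sum_{x,y}K(x,y)\Sigma(x,y)$ over this set is less than $\gamma$.

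The row constraints in \eqref{eq:kernel} hold strictly at $K=0$. Lagrange duality therefore provides a vector $\mu\ge0$ such that
\[
\langle K,\Sigma\rangle-K^2[\mu,\nu]+\|\mu\|_1<\gamma\qquad\text{for every kernel with }|K|\le\sqrt M .
\]
Taking $K=0$ gives $\|\mu\|_1<\gamma$. So $\omega=(\nu+\mu/\gamma)/2$ is positive and has mass at most one. Since $\mu(x)\nu(y)\le4\gamma\omega(x)\omega(y)$, every such kernel satisfies
\[
\langle K,\Sigma\rangle-4\gamma K^2[\omega,\omega]<\gamma .
\]
Choose $K(x,y)=\Sigma(x,y)/(8\gamma\omega(x)\omega(y))$, clipped to $[-\sqrt M,\sqrt M]$. Let $\Sigma''$ be the restriction of $\Sigma$ to the clipped entries, and $\Sigma'=\Sigma-\Sigma''$. Evaluating the left side entry by entry yields
\[
\frac1{16\gamma}\sum_{x,y}\frac{\Sigma'(x,y)^2}{\omega(x)\omega(y)}+\frac{\sqrt M}2\|\Sigma''\|_1<\gamma .
\]
Thus \eqref{eq:split} holds with the probability vector $\omega/\|\omega\|_1\ge\omega$.

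The Gaussian vector $g=T^{-1}\sum_i\sqrt{\alpha_i}\,\xi_iv_i$ has $\E|g|_\B^2\le1$, so its covariance $\Sigma/T^2$ is admissible. By Jensen's inequality,
\[
T\rho\ge\sum_x\Bigl(\sum_i\alpha_iv_i(x)^2\Bigr)^{1/2}\ge\sum_i\alpha_i\|v_i\|_1=\eps,
\]
a contradiction.
\end{proof}

\subsection{The kernel}

\begin{lemma}\label{lm:mw}
The kernel of Step 1 satisfies $|K|\le m_2$ and $\E K^2[p,q]\le\log_2(2eA)=O(L)$. Under the alternative in \eqref{eq:problem}, it always satisfies $K[v,v]\ge1/(8m_2)$.
\end{lemma}

\begin{proof}
The first bound holds because $\sqrt M\le m_2$. Next, $\nu_0(S_t)\le1/A$. By \eqref{eq:env} and $\|v\|_1\le2$, we get $|v|(S_t)\le2n/A$. Deleting $S_t$ therefore changes $K_{\nu_t}[v,v]$ by at most
\[
2m_2\|v\|_1\,|v|(S_t)\le8nm_2/A=1/(8m_2).
\]
Lemma~\ref{lm:dual} and averaging over $t$ give the last assertion.

Put $h_t=K_t^2/M\in[0,1]$. By \eqref{eq:kernel}, the normalizing constant of each update lies in $[1,1+1/M]$. The weight of a point in $S_t$ does not increase, and any other weight at most doubles. So $\nu_t\le2A\nu_0$ for all $t$. For each $y$, using $1+h\ge2^h$ on $[0,1]$,
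\[
2^{\sum_th_t(X_t,y)}\le\prod_t\bigl(1+h_t(X_t,y)\bigr)\le\Bigl(1+\frac1M\Bigr)^M\frac{\nu_{M+1}(y)}{\nu_0(y)}\le2eA .
\]
The sample $X_t$ is independent of $h_t$. Taking logarithms and expectations, and averaging over $y\sim q$, gives $\E\sum_th_t[p,q]\le\log_2(2eA)$. Finally, $K^2\le\sum_th_t$ by convexity.
\end{proof}

With probability at least $0.99$ we have $K^2[p,q]\le\sigma^2$, where $\sigma^2=O(L)$. Fix such a $K$. The sets $E_j$ of Step 2 are symmetric, $J=O(L)$, and $\sum_ja_j^2\one_{E_j}\le K^2$. Hence
\begin{equation}\label{eq:levels}
\sum_ja_j^2\,\one_{E_j}[p,q]\le\sigma^2,\qquad m\theta\ge C_0\sqrt L,\qquad m_2\le m=O(m_2L^{3/2}).
\end{equation}
The sample count follows.

For an empirical distribution based on $N$ samples and a fixed set $S$,
\[
\Pr\Bigl[\bigl|\sqrt{\hat p(S)}-\sqrt{p(S)}\bigr|>t\Bigr]\le2e^{-Nt^2}.
\]
This is Chernoff's bound, since the relative entropy between Bernoulli laws with means $a$ and $b$ is at least $(\sqrt a-\sqrt b)^2$. Step 3 examines $O(Jnm^2)$ sets, chosen independently of $\hat p$ and $\hat q$. For large $C_1$, with probability at least $0.99$ all the square roots in that step are within $1/(4\sqrt m)$ of their true values. We then call Step 3 \emph{accurate}.

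\subsection{The case $p=q$}

An accurate Step 3 does not reject. By Lemma~\ref{lm:var}, $U_m(\one_{E_j})$ has mean zero and variance at most $4\cdot\one_{E_j}[p,p]/m^2$. By Chebyshev's inequality and \eqref{eq:levels}, Step 4 rejects with probability at most $16\sigma^2/(m\theta)^2=O(1/C_0^2)$.

\subsection{The case $\|p-q\|_1\ge\eps$}

Rounding changes $K[v,v]$ by at most $4\eta\le1/(16m_2)$. By Lemma~\ref{lm:mw}, there is therefore an index $j$ such that $a=a_j$, $E=E_j$ and $\mu=\one_E[v,v]$ satisfy $|a\mu|\ge\theta$. Let
\[
R=\Bigl\{x:\bigl|\sqrt{q(E(x))}-\sqrt{p(E(x))}\bigr|>1/\sqrt m\Bigr\}.
\]
Suppose that $p(R)\ge1/(400m)$ or $\nu_0(R)\ge1/(800nm^2)$. Then the list meets $R$ with probability at least $1-e^{-5}$, and in that case an accurate Step 3 rejects.

Otherwise, \eqref{eq:env} gives $|v|(R)\le1/(400m^2)$, and so $r(R)\le3/(400m)$. Let $G$ be $\one_E$ with $R$ deleted. Except with probability $2m\,r(R)\le0.015$, no sample of Step 4 falls in $R$, and then $U_m(\one_E)=U_m(G)$. It remains to analyze $U_m(G)$. Its mean satisfies
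\[
|a|\,\bigl|G[v,v]-\mu\bigr|\le4m_2\,|v|(R)\le\theta/4 .
\]
For $x\notin R$ we have
\[
v(E(x))^2\le\frac{2r(E(x))}m,\qquad v(E(x)\cap R)^2\le|v|(R)\,r(E(x))\le\frac{r(E(x))}m .
\]
Thus $(Gv)(x)^2\le6r(E(x))/m$ for every $x$. Lemma~\ref{lm:var}, \eqref{eq:polar} and \eqref{eq:levels} now give
\[
\Var\bigl(aU_m(G)\bigr)\le\frac{13a^2\,\one_E[r,r]}{m^2}\le\frac{13\,(m_2|a\mu|+4\sigma^2)}{m^2}=O(1/C_0)\,(a\mu)^2 .
\]
By Chebyshev's inequality, $|aU_m(G)|>|a\mu|/2\ge\theta/2$ except with probability $O(1/C_0)$. In each case the total error probability is below $1/3$ when $C_0$ is large. \qed

\section{Lower Bound for $\ell_1$ Testing}\label{app:lb}

We prove Theorem~\ref{thm:formula}(b). The difference $q-p$ will be a normalized Gaussian vector, and both distributions will contain random pairs of heavy atoms. We bound the second derivatives of the power function of an arbitrary test, and then integrate along a Brownian path. Below, $e_x$ is a coordinate vector, and $\Pois(P)$ is a vector of independent Poisson counts with means $P(x)$.

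\begin{lemma}\label{lm:bessel}
Let $Z\sim\Pois(a)$, let $G$ be a function with values in $[0,1]$, and put $\Delta_iG(z)=G(z+e_i)-G(z)$. Then
\[
\sum_ia_i\bigl(\E\Delta_iG(Z)\bigr)^2\le1,\qquad\sum_{i,j}a_ia_j\bigl(\E\Delta_i\Delta_jG(Z)\bigr)^2\le2 .
\]
\end{lemma}

\begin{proof}
Ignore coordinates with $a_i=0$. The Charlier polynomials
\[
Z_i-a_i,\qquad (Z_i-a_i)(Z_j-a_j)\ \ (i<j),\qquad (Z_i-a_i)^2-Z_i
\]
are orthogonal, with squared norms $a_i$, $a_ia_j$ and $2a_i^2$. By the identity $\E Z_iG(Z)=a_i\E G(Z+e_i)$, their inner products with $G(Z)$ are $a_i\E\Delta_iG$, $a_ia_j\E\Delta_i\Delta_jG$ and $a_i^2\E\Delta_i^2G$. Apply Bessel's inequality.
\end{proof}

\subsection{The construction}

Put $\delta=\min\{\rho/2,\ell^{-1/2}\}\le1$. Choose an admissible $\Sigma$ such that $s(x)=\sqrt{\Sigma(x,x)}$ has sum $\delta$, and take $\nu,\Sigma',\Sigma''$ from \eqref{eq:split}. Averaging with transposes, we may assume that $\Sigma'$ and $\Sigma''$ are symmetric. Write $|\Sigma''|=\|\Sigma''\|_1\Lambda$, where $\Lambda$ is a symmetric probability distribution on $\X\times\X$. Let $\Lambda_1$ be its marginal.

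Suppose that a test with sample sizes $(m_1,m_2)$ works at distance $\kappa\delta/1300$, where $\kappa$ is a small absolute constant chosen below. We will reach a contradiction, which proves (b) with $c=\kappa/2600$.

By majority voting and Poissonization there are an absolute constant $B\ge1$ and a rejection function $F$, with values in $[0,1]$, having the following property. Put $N_i=Bm_i$. Whenever $P,Q\ge0$ have the same total mass $Z\ge1$, the test $F$ applied to independent counts $\Pois(N_1P)$ and $\Pois(N_2Q)$ solves the problem for $p=P/Z$ and $q=Q/Z$ with error at most $0.01$.

If $m_1\le m_2^2$, let $\Psi$ be a Poisson process on $\X\times\X$ with intensity $N_1\Lambda$. Otherwise let $\Psi$ be empty. Define the background
\[
P_0=\nu+\Lambda_1+\frac s\delta+\frac1{N_1}\sum_{(x,y)\in\Psi}(e_x+e_y).
\]
It has mass at least $3$ and expected mass at most $5$. If $m_1=\infty$, then $P_0$ is deterministic; in that case $F$ is built from the test for the known reference $P_0/3$, and its first argument is omitted.

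For a vector $u$ with $|u|\le s/\delta$, let $\xi\sim\Pois(N_1P_0)$ and $\zeta\sim\Pois(N_2(P_0+u))$ be independent given $\Psi$. Put
\[
f(u)=\E F(\xi,\zeta),
\]
where the expectation includes $\Psi$. Since $u=0$ is a mixture of null instances, $f(0)\le0.01$. Since $\nu>0$, the function $f$ is smooth on a neighborhood of this box.

\subsection{Second derivatives of the power}

\begin{lemma}\label{lm:hess}
For $|u|\le s/\delta$, we have $\sum_{x,y}|\Sigma(x,y)|\,|\partial_x\partial_yf(u)|\le12B^2$.
\end{lemma}

\begin{proof}
Differentiating the Poisson probabilities gives $\partial_x\partial_yf=N_2^2H(x,y)$, where $H(x,y)=h(x,y)-h(x)-h(y)$ and
\[
h(x,y)=\E[F(\xi,\zeta+e_x+e_y)-F(\xi,\zeta)],\qquad h(x)=\E[F(\xi,\zeta+e_x)-F(\xi,\zeta)].
\]
The vector $\zeta$ contains a summand $\Pois(N_2(\nu+\Lambda_1))$ that is independent of $\xi$ and of the rest of $\zeta$. Average $F$ over everything else and apply Lemma~\ref{lm:bessel} to this summand:
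\begin{equation}\label{eq:singles}
H^2[\nu,\nu]\le\frac2{N_2^2},\qquad\sum_x\Lambda_1(x)h(x)^2\le\frac1{N_2}.
\end{equation}
By Cauchy--Schwarz, $\sum|\Sigma'||H|\le2/m_2^2$. It remains to show that $\sum|\Sigma''||H|\le10/m_2^2$. If $m_1>m_2^2$, this follows from $|H|\le2$ and $\|\Sigma''\|_1\le1/m_2^2$.

Let $m_1\le m_2^2$ and put $\alpha=N_2/N_1\le1$. Each of the two atoms of a point of $\Psi$ independently contributes $\Pois(1)$ observations to $\xi$ and $\Pois(\alpha)$ observations to $\zeta$. Call the point \emph{hidden} if each of its atoms contributes nothing to $\xi$ and exactly one observation to $\zeta$. By Poisson thinning, the numbers of hidden points at the pairs $(x,y)$ are independent Poisson variables, independent of all other contributions. Their means are
\[
N_1\Lambda(x,y)\,\alpha^2e^{-2-2\alpha}\ge e^{-4}\frac{N_2^2}{N_1}\Lambda(x,y).
\]
One more hidden point adds $e_x+e_y$ to $\zeta$ and leaves $\xi$ unchanged. The first inequality of Lemma~\ref{lm:bessel} thus gives $\sum\Lambda(x,y)h(x,y)^2\le e^4N_1/N_2^2$. Together with \eqref{eq:singles},
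\[
\sum_{x,y}\Lambda(x,y)|H(x,y)|\le\frac{e^2\sqrt{N_1}}{N_2}+\frac2{\sqrt{N_2}}\le\frac{10\sqrt{m_1}}{m_2}.
\]
Multiplying by $\|\Sigma''\|_1\le1/(m_2\sqrt{m_1})$ completes the proof.
\end{proof}

\subsection{Completing the proof}

Let $(g_t)_{t\ge0}$ be a Brownian motion in $V$ with covariance $t\kappa^2\Sigma$. Stop coordinate $x$ at the first time $\tau_x$ at which $|g_t(x)|=s(x)/\delta$, and put $\tilde g_t(x)=g_{t\wedge\tau_x}(x)$. This is a continuous martingale in the box $|u|\le s/\delta$, with covariation rate $\kappa^2\Sigma(x,y)\one\{t<\tau_x\wedge\tau_y\}$. By It\^o's formula and Lemma~\ref{lm:hess},
\begin{equation}\label{eq:ito}
\E f(\tilde g_1)\le0.01+6\kappa^2B^2 .
\end{equation}

The vector $\tilde g_1$ need not lie in $V$, so we correct it. Write $g_1-\tilde g_1=b=b_+-b_-$ in positive and negative parts, and put
\[
P=P_0+b_-,\qquad Q=P_0+\tilde g_1+b_+ .
\]
Both vectors are nonnegative and $Q-P=g_1\in V$, so they have the same mass $Z\ge3$.

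If $s(x)=0$, then $b(x)=0$. Otherwise the Brownian maximal inequality gives
\[
\Pr[\tau_x\le1]\le2e^{-1/(2\kappa^2\delta^2)}\le\beta:=2e^{-\ell/(2\kappa^2)},
\]
and the strong Markov property gives $\E|b(x)|\le\beta\kappa s(x)$. Hence $\E\|b\|_1\le\beta$ and $\Pr[b\ne0]\le\beta|\X|$. The probability that $b_-$ or $b_+$ contributes any observation is at most
\[
\beta\min\{N_1,|\X|\}\le Be^{\ell-\ell/(2\kappa^2)}.
\]
As $\ell\ge1$, we can choose $\kappa$, depending only on $B$, so that this bound and $6\kappa^2B^2$ are each at most $0.01$. By \eqref{eq:ito}, the test rejects the random pair $(P,Q)$ with probability at most $0.03$.

On the other hand, $\E\|g_1\|_1=\sqrt{2/\pi}\,\kappa\delta$, and $\E\|g_1\|_1^2\le\kappa^2\delta^2$ by Minkowski's inequality. The Paley--Zygmund inequality gives $\Pr[\|g_1\|_1\ge\kappa\delta/13]\ge1/2$. Markov's inequality gives $\Pr[g_1\notin\B]\le\kappa^2\le0.01$, and $\Pr[Z>100]\le0.06$ because $\E Z\le6$. If $m_1=\infty$, we also discard the event $b\ne0$, of probability at most $0.01$, so that $p$ is the known reference.

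With probability at least $0.42$, then, $q-p=g_1/Z$ lies in $\B$ and has $\ell_1$ norm at least $\kappa\delta/1300$. The test must therefore reject with probability at least $0.42\cdot0.99>0.03$. This contradiction proves Theorem~\ref{thm:formula}(b). \qed

\end{document}
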